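# The Critical Integrability of a Control in the Elliptic Operator of a Quasilinear Stochastic Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar stochastic heat equation on $\mathbb R^n$, $n\ge3$, with smooth compactly supported data. Its elliptic operator contains a deterministic matrix control $v$. Its noise is a smooth function of $v^*\nabla u$ and of a second control, which is bounded and adapted. For every $p<4n$ we construct an example with $v\in L^p(0,T)$ whose solution, with probability close to one, is not classical. In the example the Lipschitz constant of the noise is arbitrarily small, $vv^*\ge I$, and the condition number of $v$ lies in $L^q$ for all $q<\infty$. Conversely, if $v$ has this last property and $p>4n$, the solution is classical whenever the Lipschitz constant is below a bound depending only on $n$ and $p$. Thus $4n$ is the critical exponent in this class. This limits the classical solvability on which Zhang and Shi base their maximum principle for SPDEs.

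## 1 Introduction

Pardoux and Peng [11] used backward doubly stochastic differential equations (BDSDEs) to construct classical solutions of quasilinear stochastic partial differential equations (SPDEs). Their elliptic operator does not depend on time. Zhang and Shi applied this representation to optimal control, first with uncontrolled diffusion coefficients [12], and then with a control in every coefficient [13]. To pass from the doubly stochastic system to the SPDE, they state without proof that every admissible control yields a classical solution [13, Lemma 11]. Their controls are only square integrable.

We ask how much integrability is needed. After time reversal, a basic case of their equation is

$$
\begin{cases}
du=\frac12\operatorname{tr}\big(v_tv_t^*\nabla^2u\big)\,dt+G(v_t^*\nabla u,w_t)\,dB_t,\\
u(0,x)=\varphi(x),\qquad x\in\mathbb R^n .
\end{cases}\tag{1.1}
$$

Here $u$ is real valued, the matrix control $v$ is deterministic, and the control $w$ is bounded and adapted to $B$.

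If $G$ is affine in its first argument, $v\in L^2$ is enough. For nonlinear $G=G(z_1)$, take $\varphi=x_1x_2$ and $v_t=\sigma_te_1e_1^*$. Then

$$u(t,x)=x_1x_2+\int_0^tG(\sigma_sx_2)\,dB_s.\tag{1.2}$$

Differentiating twice suggests that $v\in L^4$ is the right assumption. We show that the answer depends on the dimension.

* **Necessity (Theorem 7).** Let $n\ge3$ and $4<p<4n$. There are $G$, $\varphi$ and a control with $v\in L^p$ such that $u(T,\cdot)\notin C^{1,2/(p-2)}$ with probability close to one. The Lipschitz constant of $G$ is arbitrarily small, $vv^*\ge I$, and the condition number of $v$ lies in every $L^q$, $q<\infty$.
* **Sufficiency (Theorem 10).** Let $n\ge2$ and $v\in L^p$, and let the Lipschitz constant of $G$ be at most a constant $\alpha_0(n,p)$. The solution is classical if $p>4n$ and the condition number lies in every $L^q$, $q<\infty$. It is also classical if $p\ge8n-4$ and $vv^*\ge I$.

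Both proofs rest on the same count. When the amplitude of a profile is reduced by a factor $A$, its width can shrink by $A$ in $n-1$ directions, but only by $A^{1/2}$ in the direction of strongest diffusion. If the directions take turns, amplitude $h$ is reached at width $h^{1-1/(2n)}$. This takes time $h^2$ and a control of size $h^{-1/(2n)}$, which gives the exponent $4n$.

For linear SPDEs, Krylov's $L_p$-theory [9] was extended by Kim and Kim [8] to unbounded and degenerate leading coefficients that do not depend on space. Bally and Matoussi [3] represented Sobolev solutions of nonlinear equations by BDSDEs. Gassiat and Gess [7] proved sharp second derivative bounds for quadratic Stratonovich noise. Agresti, Sauerbrey and Veraar [2] obtained Hölder estimates for smooth linear transport noise, and Du, Liu and Zhang [6] treated linear systems. To our knowledge, neither theorem above is in the literature.

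Some of our devices are borrowed. Adding finer profiles one direction at a time goes back to Nash [10]. Improving an oscillation bound after each affine normalization is the method of Caffarelli [5]. Comparing the determinant with the size of rank-one updates is familiar from the elliptical potential lemma, see [1].

Section 2 gives the assumptions and the basic estimates. Sections 3 and 4 prove the necessary and the sufficient condition. Section 5 applies them to the control system of [13] and to bounded controls.

## 2 Statement of the problem

Let $B$ be a real Brownian motion on $(\Omega,\mathcal F,P)$, with augmented filtration $(\mathcal F_t)$. Fix $T>0$, $n\ge2$ and $\varphi\in C_c^\infty(\mathbb R^n)$. The control domain is the convex set $\mathbb R^{n\times n}\times[-1,1]^N$. A control $(v,w)$ is *admissible* if $v\in L^2(0,T)$ is deterministic and invertible a.e., and $w$ is progressively measurable. Matrices carry the operator norm, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$.

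We always assume

**(H1)** $G:\mathbb R^n\times[-1,1]^N\to\mathbb R$ is smooth, its derivatives of every positive order are bounded, and $|\nabla_zG|\le\alpha\le\frac12$.

We also consider two conditions on the control.

**(H2)** $|v|\,|v^{-1}|\in L^q(0,T)$ for every $q<\infty$.

**(H3)** $v_tv_t^*\ge I$ for a.e. $t$.

Let $P_\Gamma$ be convolution with the Gaussian law $\mathcal N(0,\Gamma)$, and put

$$P_t=P_{tI},\qquad \Sigma_{s,t}=\int_s^tv_rv_r^*\,dr,\qquad P_{s,t}=P_{\Sigma_{s,t}}.$$

For a progressively measurable field $g$, write

$$\mathcal S_sg(t)=\int_s^tP_{r,t}g_r\,dB_r,\qquad \langle g\rangle_{s,t}(x)=\Big(\int_s^tP_{r,t}|g_r|^2(x)\,dr\Big)^{1/2}.$$

Inequalities between fields are understood for a.e. $x$.

**Definition 1.** A *solution* of (1.1) is a field $u(t)=P_{0,t}\varphi+\mathcal S_0g(t)$ with $g=G(v^*\nabla u,w)$ and $g-G(0,w)\in L^2(\Omega\times[0,T]\times\mathbb R^n)$. It is *classical* if it has a version with paths in $C^{0,2}([0,T]\times\mathbb R^n)$.

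**Proposition 2.** *We have*

$$\langle v^*\nabla P_{s,\cdot}f\rangle_{s,t}^2=P_{s,t}f^2-(P_{s,t}f)^2.\tag{2.1}$$

*For $q\ge2$ there is $c_q$, with $c_2=1$, such that*

$$\max\Big(\|\mathcal S_sg(t,x)\|_q,\ \|\langle v^*\nabla\mathcal S_sg\rangle_{s,t}(x)\|_q\Big)\le c_q\|\langle g\rangle_{s,t}(x)\|_q.\tag{2.2}$$

*For every admissible control, (1.1) has a unique solution. The same holds for any initial value in $\mathbb R+L^2(\mathbb R^n)$.*

*Proof.* Differentiating $r\mapsto P_{r,t}(P_{s,r}f)^2$ gives (2.1).

In the Hilbert space with norm $\langle\cdot\rangle_{s,t}(x)$, the field $v^*\nabla\mathcal S_sg$ equals $\int_s^tk_r\,dB_r$, where $k_r(\tau)=1_{\tau>r}\,v_\tau^*\nabla P_{r,\tau}g_r$. By (2.1), the squared norm of $k_r$ is at most $P_{r,t}g_r^2(x)$. The Burkholder–Davis–Gundy inequality and Jensen's inequality give (2.2).

Take $q=2$ and integrate the square of (2.2) in $x$. It follows that $g\mapsto G(v^*\nabla(P_{0,\cdot}\varphi+\mathcal S_0g),w)$ is an $\alpha$-contraction of $G(0,w)+L^2$. ∎

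**Proposition 3.** *Let $u$ be a solution, and let $\bar u(t)=P_{s,t}\bar f+\mathcal S_s\bar g(t)$, where $\bar f$ is deterministic and $\bar f$, $\sup_r\|\bar g_r\|_2$ grow at most polynomially in $x$. For $E\in\mathcal F_s$,*

$$\mathbb E\,1_E|u(t)-\bar u(t)|^2\le C\,\mathbb E\,1_E\Big(P_{s,t}|u(s)-\bar f|^2+\big\langle G(v^*\nabla\bar u,w)-\bar g\big\rangle_{s,t}^2\Big),$$

*with an absolute constant $C$.*

*Proof.* Call $\varrho=G(v^*\nabla\bar u,w)-\bar g$ the *residual*. Then $|g-\bar g|\le\alpha|v^*\nabla(u-\bar u)|+|\varrho|$. By (2.1) and (2.2),

$$(1-\alpha)\|1_E\langle g-\bar g\rangle_{s,t}\|_2\le\alpha\big\|1_E(P_{s,t}|u(s)-\bar f|^2)^{1/2}\big\|_2+\|1_E\langle\varrho\rangle_{s,t}\|_2 .$$

Insert this in (2.2). ∎

Finally, the equation has a scaling invariance. For $h>0$ and an invertible matrix $L$, the field

$$(t,y)\mapsto h^{-1}u(t_0+h^2t,Ly)\tag{2.3}$$

solves (1.1) with the same $G$. Its Brownian motion is $h^{-1}(B_{t_0+h^2t}-B_{t_0})$, and its control is $(hL^{-1}v,w)$ evaluated at $t_0+h^2t$.

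## 3 A necessary integrability condition for classical solutions

Let $n\ge3$ and write $x=(x_1,x')$. We shall reproduce the saddle

$$Q(x)=x_1x_2+\tfrac12\sum_{j\ge3}x_j^2$$

on smaller and smaller scales.

Put $b_j=3^{j-2}$ for $2\le j\le n$, and $b=b_n$. Fix an even integer $k\ge2b+14$, and let $m=k(k+4)$. Choose a smooth $\chi\ge0$, supported in $\{|z|<1\}$ and equal to $1$ on $\{|z|\le\frac12\}$. Define

$$G(z,w)=c_0\,\chi(z)\sum_{|\nu|\le m}w_\nu z^\nu,\tag{3.1}$$

with $c_0>0$ so small that (H1) holds for the given $\alpha$. Constants $C$ in the next two lemmas depend only on $n,k,\alpha$.

For small $\varepsilon>0$ set

$$\kappa=\varepsilon^k,\quad a=\kappa^{k-4},\quad A=\kappa^{k+3},\quad d_2=a\kappa^{-1},\quad d_j=a\varepsilon^{-2}\kappa^{-b_j}\ \ (j\ge3),$$

$$D_0=\operatorname{diag}(\kappa,d_2,\dots,d_n),\qquad D=\operatorname{diag}(\kappa^{k/2+1},\kappa d_2,\dots,\kappa d_n).$$

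Then

$$aI\le D_0\le I,\qquad AI\le D\le\kappa I,\qquad \kappa d_j\le\kappa^{k-4-b}.\tag{3.2}$$

Let $S$ be the cyclic permutation $Sy=(y_n,y_1,\dots,y_{n-1})$.

**Definition 4.** A function $f$ is *$\varepsilon$-regular* if $|\partial^\nu(f-Q)(x)|\le\varepsilon^2e^{|x|}$ for all $x$ and $1\le|\nu|\le m+1$.

The first lemma steers a regular initial value to the polynomial

$$U=Q+\varepsilon^2\Pi,\qquad \Pi(x)=\sum_{j\ge3}x_jx_1^{b_j}+\frac{x_1^k}{k(k-1)\,\mathbb E\zeta^{k-2}},$$

where $\zeta$ is standard normal. The error is measured by $\omega(x)=(\varepsilon+|x|)^{m+1}e^{|x|}$. Note that $P_\Gamma\omega^2\le C\omega^2$ whenever $\Gamma\le\varepsilon^2I$.

**Lemma 5.** *Let $u(0)=f\in\mathbb R+L^2$ be $\varepsilon$-regular, and let $v=I$ on $[0,\varepsilon^2]$. There are a control $w$, a constant $c$ and an event $E_1\in\mathcal F_{\varepsilon^2}$ with $P(E_1)\ge1-C\varepsilon$ such that*

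$$\big\|1_{E_1}\big(u(\varepsilon^2,x)-c-U(x)\big)\big\|_2\le C\omega(x).$$

*Proof.* Let $r$ be the Taylor polynomial of degree $m$ of $f-f(0)-Q$ at $0$. Its coefficients are $O(\varepsilon^2)$, and the remainder is at most $C|x|^{m+1}e^{|x|}$. The heat semigroup is invertible on polynomials, and

$$g_0=P_{\varepsilon^2}^{-1}\Pi-\varepsilon^{-2}r$$

has degree at most $m$ and bounded coefficients.

For a constant $\lambda>0$ fixed below, let $\tau$ be the exit time of $\lambda B$ from $(-\varepsilon,\varepsilon^2)$. Put $M_t=\lambda B_{t\wedge\tau}$ and

$$\bar u(t)=P_t\big(f(0)+Q+r+M_tg_0\big).$$

This has the form required in Proposition 3, with $\bar g_t=\lambda1_{t\le\tau}P_tg_0$.

The map $\nabla\bar u(t)$ differs from the linear isometry $\nabla Q$ by a polynomial with coefficients $O(\varepsilon)$. It is therefore invertible near $0$. Let $\Psi_t$ be the Taylor polynomial of degree $m$ of $(P_tg_0)\circ(\nabla\bar u(t))^{-1}$ at $\nabla\bar u(t,0)$. Its coefficients are bounded independently of $\varepsilon$ and $\lambda$. For a small fixed $\lambda$ we can thus define $w$ by

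$$G(z,w_t)=\lambda1_{t\le\tau}\,\chi(z)\Psi_t(z).$$

The residual is at most $C|x|^{m+1}$. For $|x|\le\frac14$ this follows from the choice of $\Psi_t$. For $|x|>\frac14$ it follows because $G$ is bounded and $\deg g_0\le m$. Proposition 3 gives $\|u(\varepsilon^2,x)-\bar u(\varepsilon^2,x)\|_2\le C\omega(x)$.

Let $E_1=\{M_{\varepsilon^2}=\varepsilon^2\}$. By the reflection principle and the gambler's ruin formula, $P(E_1^c)\le\varepsilon/\lambda+\varepsilon$. On $E_1$, the field $\bar u(\varepsilon^2)$ equals $U$ plus a constant. ∎

**Lemma 6.** *Let $t_\varepsilon=\varepsilon^2+a^2\kappa^8+A^2$. There is a deterministic, piecewise constant, diagonal control $v$ on $[0,t_\varepsilon]$, with*

$$I\le v\le\varepsilon^{-C}I,\qquad \Sigma_{0,t_\varepsilon}\le C\varepsilon^2I,$$

*that has the following property. For every $\varepsilon$-regular initial value $f\in\mathbb R+L^2$ there is a control $w$, depending measurably on $f$, such that*

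$$y\mapsto A^{-1}u(t_\varepsilon,DSy)$$

*is $\varepsilon/2$-regular with probability at least $1-C\varepsilon$.*

*Proof.* On $[0,\varepsilon^2]$ use Lemma 5.

**Step 1: choice of the noise.** Put $\phi(s)=(s^{b_2},\dots,s^{b_n})$ and $F(y)=y'\cdot\phi(y_1)$. The monomials $\phi_i'\phi_j'$, $i\le j$, have distinct degrees. Their Gram matrix for the weight $\chi(0,\phi(s))$ is therefore invertible. Hence some linear combination $\psi$ of them satisfies

$$\frac1{\sqrt{2\pi}}\int\chi(0,\phi(s))\psi(s)\big(y'\cdot\phi'(s)\big)^2ds=y_2y_3+\tfrac12\sum_{j\ge4}y_j^2=:Q_*(y').\tag{3.3}$$

Set $G_*(z)=\chi(z)z_1^2\psi(z_2)$ and $g_*=G_*(\nabla F)$. Since $\partial_2F=y_1$, the function $g_*$ vanishes for $|y_1|\ge1$. Moreover,

$$|\nabla g_*(y)|\le C(1+|y'|),\qquad g_*(s,y')=\chi(0,\phi(s))\psi(s)\big(y'\cdot\phi'(s)\big)^2+O(|y'|^3).\tag{3.4}$$

**Step 2: a fine profile in the variables $x'$.** Use $v=D_0/a$ for a time $a^2\kappa^8$. Rescale by (2.3) with $t_0=\varepsilon^2$, $h=a$ and $L=D_0$. The control becomes $I$ on $[0,\kappa^8]$; call the new Brownian motion $\tilde B$. The polynomial $U$ becomes

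$$\tilde F(y)=a^{-1}U(D_0y)=F(y)+\gamma_1y_1^k+\sum_{j\ge3}\gamma_jy_j^2,\qquad 0\le\gamma_1,\gamma_j\le\kappa^4 .$$

Let $\tau$ be the first time at which $\lambda\tilde B$ reaches $\varepsilon\kappa^4$, and put $M_t=\lambda\tilde B_{t\wedge\tau}$. For a small fixed $\lambda$, choose $w$ so that $G(\cdot,w_t)=\lambda1_{t\le\tau}G_*$. We compare the rescaled solution with

$$\bar u(t)=c/a+P_t(\tilde F+M_tg_*).$$

By (3.4), and since $\|M_t\|_2\le C\kappa^4$,

$$\|G_*(\nabla\bar u(t))-G_*(\nabla P_t\tilde F)\|_2+|P_tg_*-g_*|\le C\kappa^4(1+|y'|).$$

The same bound holds for $|G_*(\nabla P_t\tilde F)-G_*(\nabla F)|$. Indeed, both terms vanish for $|y_1|\ge1$, because $\partial_2P_t\tilde F=y_1$. For $|y_1|\le1$ the two gradients differ by at most $C\kappa^4(1+|y'|)$.

The residual thus has $L^2(\Omega)$ norm at most $C\kappa^4(1+|y'|)$, on a time interval of length $\kappa^8$. Let $E_2=E_1\cap\{\tau\le\kappa^8\}$, so that $P(E_2)\ge1-C\varepsilon$.

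Apply Proposition 3 and return to the variable $x=D_0y$. At the end of this step, on $E_2$,

$$u=c'+P_{\kappa^{10}e_1e_1^*}\big(U+a\varepsilon\kappa^4\,g_*\circ D_0^{-1}\big)+\mathcal E,\tag{3.5}$$

$$\|1_{E_2}\mathcal E(x)\|_2\le C\omega(x)+Ca\kappa^8(1+|y'|).\tag{3.6}$$

We have omitted the smoothing in $y'$ from (3.5). It changes $U$ by a constant, and by (3.4) its effect on the second term is covered by (3.6).

**Step 3: averaging along $x_1$.** For a time $A^2$, take $w=0$ and

$$v=A^{-1}\big((\varepsilon^2-\kappa^{10})e_1e_1^*+D^2\big)^{1/2}.$$

The solution is then acted on by $P_{D^2}P_{(\varepsilon^2-\kappa^{10})e_1e_1^*}$. Apply the right-hand factor first. It raises the variance in (3.5) from $\kappa^{10}$ to $\varepsilon^2$, and it preserves (3.6). We evaluate the result at $x=D\xi$, so that $y'=\kappa\xi'$, and divide by $A$. There are three contributions.

*The polynomial $U$.* The $b_j$ are odd and $k$ is even. Hence $\mathbb E\,U(x_1+\varepsilon\zeta,x')$ is a constant plus $\frac12\kappa x_1^2$, plus bounded multiples of

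$$\kappa x_1^2(x_1/\varepsilon)^i\ \ (i\ge2),\qquad x_jx_1^i\ \ (i\ge1,\ j\ge2),\qquad x_j^2\ \ (j\ge3).$$

The term $\frac12\kappa x_1^2$ becomes $\frac12\xi_1^2$. By (3.2), the other three kinds acquire coefficients at most $\kappa$, $\kappa^{k/2-6-b}$ and $\kappa^{k-11-2b}$. All three are at most $\kappa$.

*The new profile.* Since $a\kappa^5/A=\kappa^{-2}$, it becomes

$$\frac{\kappa^{-2}}{\sqrt{2\pi}}\int_{-1}^1e^{-(x_1-\kappa s)^2/2\varepsilon^2}g_*(s,\kappa\xi')\,ds=Q_*(\xi')+O\big(\kappa(1+|\xi|)^4\big).$$

Here we used (3.3), (3.4) and $(x_1-\kappa s)^2/\varepsilon^2\le\kappa(1+|\xi|)^2$.

*The error.* We have $\varepsilon^m/A=a\kappa^8/A=\kappa$. On $E_2$ the error therefore has $L^2(\Omega)$ norm at most $C\kappa e^{|\xi|/2}$.

At $\xi=Sy$ we have $\frac12\xi_1^2+Q_*(\xi')=Q(y)$, and $P_{D^2}$ becomes $P_1$. Consequently, on $E_2$,

$$A^{-1}u(t_\varepsilon,DSy)=c''+Q(y)+P_1r(y),\qquad \mathbb E\,1_{E_2}\int|r(y)|e^{-|y|}dy\le C\kappa .$$

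For $|\nu|\le m+1$,

$$|\partial^\nu P_1r(x)|\le Ce^{|x|}\int|r(y)|e^{-|y|}dy.$$

Markov's inequality and $\kappa\varepsilon^{-2}\le\varepsilon$ give the asserted regularity. The bounds on $v$ follow from (3.2). The control $w$ depends on $f$ only through its Taylor coefficients at $0$. ∎

**Theorem 7 (Necessary condition).** *Let $n\ge3$, $4<p<4n$, $0<\alpha\le\frac12$ and $T,\delta>0$. There are $G$ satisfying (H1), $\varphi\in C_c^\infty$, and an admissible control with $v\in L^p(0,T)$ satisfying (H2) and (H3), such that the following holds with probability at least $1-\delta$. On no neighbourhood of $0$ does $u(T,\cdot)$ agree a.e. with a function of class $C^{1,2/(p-2)}$.*

*Proof.* By (3.2), $A^n\le\det D\le A^{n\gamma}$, where

$$\gamma=\frac{k/2+1+(n-1)(k-4-b)}{n(k+3)}\longrightarrow1-\frac1{2n}\quad\text{as }k\to\infty.$$

Fix $k$ so large that $\gamma>1-2/p$, and take $G$ from (3.1). Let $\varepsilon_j=(j+j_0)^{-2}$ for $j\ge0$, with $j_0$ large. Write $A^{(j)},D^{(j)}$ for the corresponding parameters, and set

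$$\ell_0=h_0,\qquad h_{j+1}=(A^{(j)})^nh_j,\qquad \ell_{j+1}=(\det D^{(j)})\,\ell_j .$$

Then $h_j\le\ell_j\le Ch_j^\gamma$ and $h_j\le2^{-j}h_0$. Choose $\varphi$ so that $h_0^{-1}\varphi(\ell_0y)=Q(y)\chi(y/R)$. This function is $\varepsilon_0$-regular when $R$ is large.

*The control.* We proceed in cycles of $n$ stages. In stage $i=0,\dots,n-1$ of cycle $j$, apply Lemma 6 with parameter $\varepsilon_j$, after the rescaling (2.3) with

$$h=h_j(A^{(j)})^i,\qquad L=\ell_j(D^{(j)}S)^i.$$

Consecutive cycles match because $(DS)^n=(\det D)I$. If a stage fails, put $w=0$ from then on and leave $v$ unchanged. Thus $v$ is deterministic. The total duration is finite and proportional to $h_0^2$, and we choose $h_0$ so that it equals $T$.

Cycle $j$ lasts at most $Ch_j^2$. During it, the singular values of $v$ lie between $\ell_j/h_j\ge1$ and $\varepsilon_j^{-C}\ell_j/h_j$. This gives (H3) and

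$$\int_0^T|v|^p\,dt\le C\sum_j\varepsilon_j^{-Cp}h_j^{2-p(1-\gamma)}<\infty,$$

$$\int_0^T(|v||v^{-1}|)^q\,dt\le C\sum_j\varepsilon_j^{-Cq}h_j^2<\infty .$$

*The singularity.* We have $\varepsilon_{j+1}\ge\varepsilon_j/2$. Conditioning at the start of each stage, we see that some stage fails with probability at most $C\sum_j\varepsilon_j$.

Let $t_j$ be the start of cycle $j$, and suppose that no stage has failed before it. Then $h_j^{-1}u(t_j,\ell_j\cdot)$ is $\varepsilon_j$-regular. In these coordinates the remaining time is at most $C\varepsilon_j^2$, and the remaining covariance is at most $C\varepsilon_j^2I$. Since $G$ is bounded, Itô's isometry gives

$$\mathbb E\Big[\inf_{c\in\mathbb R}\int_{|y|\le1}\big|h_j^{-1}u(T,\ell_jy)-Q(y)-c\big|\,dy\ \Big|\ \mathcal F_{t_j}\Big]\le C\varepsilon_j .$$

Let $2c_*>0$ be the distance from $Q$ to the affine functions in $L^1(|y|\le1)$. Outside an event of probability $C\sum_j\varepsilon_j$, every function $h_j^{-1}u(T,\ell_j\cdot)$ is at distance at least $c_*$ from the affine functions. This $C$ is independent of $j_0$, so the exceptional probability is below $\delta$ for large $j_0$.

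If $u(T,\cdot)$ were $C^{1,2/(p-2)}$ near $0$, these distances would be $O(\ell_j^{p/(p-2)}/h_j)$. This tends to zero because $\gamma>1-2/p$. ∎

## 4 A sufficient integrability condition for classical solutions

Let $n\ge2$. Subtracting $\int_0^tG(0,w_r)\,dB_r$ from $u$, we may assume $G(0,\cdot)=0$.

Let $J_\delta$ be a standard mollifier in $x$, and let $u^\delta$ be the solution with noise coefficient $g^\delta=J_\delta G(v^*\nabla u^\delta,w)$. The proof of Proposition 2 applies to this equation, and $u^\delta$ has continuous paths in every $H^s$. In $L^2(\Omega\times[0,T]\times\mathbb R^n)$,

$$(1-\alpha)\|g^\delta-g\|\le\|J_\delta g-g\|\to0.$$

By the energy identity and the Burkholder–Davis–Gundy inequality, $u^\delta\to u$ in $L^2(\Omega;C([0,T];L^2))$.

We write $[\cdot]_\beta$ for the Hölder seminorm on $\mathbb R^n$.

**Lemma 8.** *Let $v\in L^4(0,T)$ and $0<\vartheta\le1$. Suppose that*

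$$\lambda_{\max}(\Sigma_{s,t})\le C\lambda_{\min}(\Sigma_{s,t})^\vartheta\qquad(0\le s<t\le T).\tag{4.1}$$

*Put $\mu=\frac{2n-1}{1+(n-1)\vartheta}$ and let $0<\beta<2/\mu-1$. There is $\alpha_0(n,\vartheta,\beta)>0$ such that, for $\alpha\le\alpha_0$,*

$$\sup_\delta\ \mathbb E\sup_{t\le T}[\nabla u^\delta(t)]_\beta<\infty .$$

*Proof.* We drop the index $\delta$. Choose $\eta>0$ and $\mu'>\mu$ such that $\beta'=\beta+3\eta$ satisfies $\mu'(1+\beta')<2$. Fix $q>\max(4,n)/\eta$. Let $\theta\le\frac12$ be a small number, fixed in Step 2, and assume $c_q\alpha\le\theta$.

In this proof $\|\cdot\|$ is the norm of $L^q(\Omega\times\mathbb R^n)$, and $\Delta_yf=f(\cdot+y)-f$.

**Step 1: comparison with the heat flow.** For $h\in\mathbb R^n$ we have $|\partial_hg|\le\alpha J_\delta|v^*\nabla\partial_hu|$. By Minkowski's inequality and (2.2),

$$\|\langle\partial_hg\rangle_{s,t}\|\le\alpha\|\langle v^*\nabla P_{s,\cdot}\partial_hu(s)\rangle_{s,t}\|+\theta\|\langle\partial_hg\rangle_{s,t}\|.$$

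The left side is finite. Indeed, the Picard map also contracts the norm $\|\langle\cdot\rangle_{0,t}\|$, and the derivative can be put on the mollifier. Absorbing the last term and using (2.1) and (2.2), we obtain

$$\|\partial_hu(t)-P_{s,t}\partial_hu(s)\|\le2\theta\Big(\int\|\Delta_y\partial_hu(s)\|^2\,\mathcal N(0,\Sigma_{s,t})(dy)\Big)^{1/2}.\tag{4.2}$$

**Step 2: one improvement.** Fix $t_*\in(0,T]$. For an invertible matrix $L$, put

$$N_t(L)=\sup_{|h|,|y|\le1}\|\Delta_{Ly}\partial_{Lh}u(t)\|.$$

Say that $(s,L)$ *fits* if $|L^{-1}\Sigma_{s,t_*}(L^{-1})^*|=1$.

Suppose $(s,L)$ fits. We claim that there are a unit vector $e$ and a time $s'\in(s,t_*)$ such that, with

$$L'=L\big(\theta ee^*+\theta^2(I-ee^*)\big),$$

the pair $(s',L')$ fits, and

$$|Le|^2\le2|\Sigma_{s,t_*}|,\qquad N_t(L')\le C_0\theta^2N_s(L)\quad(s'\le t\le t_*).\tag{4.3}$$

Here $C_0$ depends only on $n$.

To prove this, work in coordinates in which $L=I$, and write $N_*=N_s(I)$. Choose $s_1$ with $|\Sigma_{s,s_1}|=\frac12$, and let $e$ be a top eigenvector of $\Sigma_{s,s_1}$. Then $\frac12ee^*\le\Sigma_{s,t}$ for $t\ge s_1$. In the original coordinates this gives the first inequality in (4.3). Since $|\Sigma_{s_1,t_*}|\ge\frac12>\theta^2$, continuity gives $s'>s_1$ such that $(s',L')$ fits.

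By the triangle inequality, $\|\Delta_y\partial_hu(s)\|\le(1+|y|)|h|N_*$ for all $y,h$. The right side of (4.2) is thus at most $C\theta|h|N_*$.

For $t\ge s_1$, the operator $P_{s,t}$ contains the factor $P_{ee^*/2}$. Gaussian integration by parts in the direction $e$ yields

$$\|\partial_yP_{s,t}\partial_eu(s)\|=\|\partial_eP_{s,t}\partial_yu(s)\|\le C|y|N_* .$$

Hence, for $|y|\le\theta$ and $|h|\le1$,

$$\|\Delta_y\partial_eu(t)\|\le C\theta N_*,\qquad\|\Delta_y\partial_hu(t)\|\le CN_* .$$

Now $L'h$ has a component of size at most $\theta$ along $e$, and a remainder of size at most $\theta^2$. This proves (4.3).

Fix $\theta$ so that $C_0\theta^2\le\theta^{\mu'(1+\beta')}$, and put $\alpha_0=\theta/c_q$. From now on constants may depend on $\theta$, $\varphi$ and $v$, but not on $t_*$ or $\delta$.

**Step 3: the ellipsoids stay nearly round.** Let $\ell=|\Sigma_{0,t_*}|^{1/2}\le C$. Start from the fitting pair $(0,\ell I)$, for which $N_0(\ell I)\le C\ell^2$. Step 2 produces fitting pairs $(s_j,L_j)$ and unit vectors $e^{(j)}$. With $f_j=L_je^{(j)}$,

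$$L_{j+1}L_{j+1}^*=\theta^4L_jL_j^*+(\theta^2-\theta^4)f_jf_j^*,\qquad\det L_j=\ell^n\theta^{(2n-1)j}.$$

Let $r_j$ be the least singular value of $L_j$, so that $r_{j+1}\ge\theta^2r_j$. Since $\Sigma_{s_j,t_*}\le L_jL_j^*$, (4.1) and (4.3) give $|f_j|^2\le Cr_j^{2\vartheta}$. Therefore

$$|L_j|^2\le\theta^{4j}\ell^2+C\sum_{i<j}\theta^{4(j-i)}r_i^{2\vartheta}\le C(j+1)r_j^{2\vartheta}.$$

From $\det L_j\le r_j|L_j|^{n-1}$ and $\mu'>\mu$ we conclude that

$$r_j\ge\rho_j:=c(\ell\theta^j)^{\mu'}.$$

On the other hand, (4.3) gives $N_{t_*}(L_j)\le C\rho_j^{1+\beta'}$ for $j\ge1$. Thus $\|\Delta_y\nabla u(t_*)\|\le C\rho_j^{\beta'}$ for $|y|\le\rho_j$, and so

$$\|\Delta_y\nabla u(t_*)\|\le C|y|^{\beta'}\tag{4.4}$$

for $|y|\le\rho_1$.

For larger $y$, (4.2) with $s=0$ bounds the left side by $C\min(1,|y|+\ell)$. Here $\ell\le C|y|^{1/\mu'}$ and $\beta'\le1/\mu'\le1$. Hence (4.4) holds for all $y$.

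**Step 4: the pathwise bound.** By (4.2), (4.4) and $v\in L^4$,

$$\|\nabla u(t)-\nabla u(s)\|\le C|\Sigma_{s,t}|^{\beta'/2}\le C|t-s|^{\beta'/4}.$$

Interpolating with (4.4) gives $\|\Delta_y(\nabla u(t)-\nabla u(s))\|\le C|y|^{\beta+2\eta}|t-s|^{\eta/4}$. It follows that

$$\mathbb E\|\nabla u(t)-\nabla u(s)\|_{W^{\beta+\eta,q}}^q\le C|t-s|^{q\eta/4}.$$

Kolmogorov's criterion and the embedding $W^{\beta+\eta,q}\subset C^\beta$ finish the proof. ∎

The next estimate is a Gagliardo–Nirenberg inequality of a known type, see [4].

**Lemma 9.** *Let $s\ge2$ be an integer, $0<\beta<1$ and $(s-1)\beta\le1$. For $Z\in\bigcap_\sigma H^\sigma(\mathbb R^n;\mathbb R^n)$, uniformly in $w$,*

$$\|\nabla^sG(Z,w)\|_{L^2}\le\tfrac34\|\nabla^sZ\|_{L^2}+C[Z]_\beta^{1/\beta}\|\nabla^{s-1}Z\|_{L^2}.$$

*Proof.* The term of the chain rule containing $\nabla^sZ$ contributes at most $\alpha\|\nabla^sZ\|_{L^2}$. Every other term is bounded by $C\prod_{i=1}^l|\nabla^{a_i}Z|$, where $2\le l\le s$, $a_i\ge1$ and $\sum a_i=s$. Put

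$$\gamma=(l-1)\beta\in(0,1],\qquad\sigma=s-\gamma,\qquad\theta_i=\frac{a_i-\beta}{\sigma-\beta}.$$

Then $\beta<a_i<\sigma$ and $\sum\theta_i=1$.

The homogeneous Littlewood–Paley pieces $Z_j$ satisfy

$$|\nabla^{a_i}Z_j|\le\min\big(C2^{j(a_i-\beta)}[Z]_\beta,\ 2^{j(a_i-\sigma)}\Phi_i\big),\qquad\Phi_i^2=\sum_j4^{j(\sigma-a_i)}|\nabla^{a_i}Z_j|^2,$$

and $\|\Phi_i\|_{L^2}\le C\|Z\|_{\dot H^\sigma}$. Summing over $j$ gives $|\nabla^{a_i}Z|\le C[Z]_\beta^{1-\theta_i}\Phi_i^{\theta_i}$. By Hölder's inequality, the product has $L^2$ norm at most

$$C[Z]_\beta^{l-1}\|Z\|_{\dot H^\sigma}\le C\|\nabla^sZ\|_{L^2}^{1-\gamma}\big([Z]_\beta^{1/\beta}\|\nabla^{s-1}Z\|_{L^2}\big)^\gamma.$$

Young's inequality and $\alpha\le\frac12$ give the claim. ∎

**Theorem 10 (Sufficient condition).** *Let $n\ge2$, assume (H1), and let $(v,w)$ be admissible with $v\in L^p(0,T)$. Suppose that either*

*(a) $p>4n$ and (H2) holds, or*

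*(b) $p\ge8n-4$ and (H3) holds.*

*There is $\alpha_0(n,p)>0$ such that the solution of (1.1) is classical whenever $\alpha\le\alpha_0$.*

*Proof.* Put $\beta=2/(p-2)$, so that $(2n-1)\beta<1$. We first check the hypotheses of Lemma 8.

In case (a), let $K=|v||v^{-1}|$. For every $\vartheta<1$, Hölder's inequality gives

$$\int_s^t|v|^2\le\Big(\int_s^t|v|^2K^{-2}\Big)^\vartheta\Big(\int_0^T|v|^2K^{\frac{2\vartheta}{1-\vartheta}}\Big)^{1-\vartheta}\le C\lambda_{\min}(\Sigma_{s,t})^\vartheta .$$

So (4.1) holds. As $\vartheta\to1$, the number $2/\mu-1$ tends to $1/(2n-1)>\beta$.

In case (b), $(t-s)I\le\Sigma_{s,t}\le C(t-s)^{1-2/p}I$, so we may take $\vartheta=1-2/p$. With $x=2/p$, the inequality $\beta<2/\mu-1$ reads

$$(2n-1)x-(n-1)x^2<\tfrac12.$$

It holds for $p\ge8n-4$.

Now let $\tau_R$ be the first time at which $[\nabla u^\delta(t)]_\beta\ge R$. By Lemma 8, $P(\tau_R\le T)\le C/R$ uniformly in $\delta$. With $Z=v^*\nabla u^\delta$, Itô's formula shows that $\|\nabla^{2n}u^\delta\|_{L^2}^2$ has drift

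$$-\|\nabla^{2n}Z\|_{L^2}^2+\|\nabla^{2n}J_\delta G(Z,w)\|_{L^2}^2 .$$

Before $\tau_R$, Lemma 9 with $s=2n$ bounds this drift by

$$C_R|v|^{2+2/\beta}\|\nabla^{2n}u^\delta\|_{L^2}^2=C_R|v|^p\|\nabla^{2n}u^\delta\|_{L^2}^2 .$$

Hence $\exp(-C_R\int_0^t|v|^p)\,\|\nabla^{2n}u^\delta(t)\|_{L^2}^2$, stopped at $\tau_R$, is a nonnegative supermartingale. By the maximal inequality, $\sup_t\|\nabla^{2n}u^\delta(t)\|_{L^2}$ is bounded in probability, uniformly in $\delta$.

Letting $\delta\to0$ gives $\sup_t\|u(t)\|_{H^{2n}}<\infty$ a.s. Since $u$ is continuous in $L^2$, it is continuous in $H^\sigma$ for every $\sigma<2n$. As $2n>2+n/2$, the solution is classical. ∎

## 5 Applications

### 5.1 The doubly stochastic control system

Reverse time, keeping the letters $B,v,w,u$. Let $W$ be an independent $n$-dimensional Brownian motion. The system attached to (1.1) in [13] is

$$
\begin{cases}
X_s=x+\int_t^sv_r\,dW_r,\\
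Y_s=\varphi(X_T)+\int_s^TG(Z_r,w_r)\,d\overleftarrow{B_r}-\int_s^TZ_r\cdot dW_r .
\end{cases}\tag{5.1}
$$

Itô's formula gives

$$P_{s,r}f(X_s)=f(X_r)-\int_s^r(v_\tau^*\nabla P_{\tau,r}f)(X_\tau)\cdot dW_\tau .$$

Insert this in Definition 1 and exchange the stochastic integrals. We find that $(u(s,X_s),v_s^*\nabla u(s,X_s))$ solves (5.1). By uniqueness for BDSDEs with Lipschitz constant below one in $Z$ [11], $Y^{t,x}_t=u(t,x)$ for a.e. $x$.

In the example of Theorem 7, therefore, no measurable version of $x\mapsto Y_0^{0,x}$ is almost surely $C^2$. The conclusion of [13, Lemma 11] fails, and no assumption $v\in L^p$ with finite $p$ independent of $n$ restores it. Theorem 10 restores it for (1.1) under the stated conditions. Neither result contradicts the maximum principles for the doubly stochastic system itself.

**Remark 11.** Two points about the hypotheses of [13] need explanation.

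First, its strict monotonicity assumption cannot hold literally for its decoupled system, because the forward drift does not contain $Y$. We have used instead the contraction condition of [11], to which that paper refers.

Second, our $w$ depends on $B$. Such controls are admissible in [13, Section 2]. In the narrower control class of [13, Section 5], one takes the deterministic $v$ as the control and $G(\cdot,w_t)$ as a random coefficient.

### 5.2 A lower bound for bounded controls

**Corollary 12.** *Let $n\ge3$, $0<\alpha\le\frac12$ and $0<\sigma<2n-2$. There are fixed $G$ and $\varphi$ as in Section 2, numbers $R_j\to\infty$, times $t_j<T$, and admissible controls with $I\le vv^*\le R_j^2I$, such that*

$$P\big(|\nabla^2u(t_j,0)|\ge R_j^\sigma\big)\ge\tfrac12 .$$

*Proof.* Take $p=2\sigma+4$ and $\delta=\frac12$ in the proof of Theorem 7. Replace the control by $(I,0)$ after $t_j$, and put $R_j=h_j^{-2/p}$. Since $\gamma>1-2/p$, we have $|v|\le R_j$ for large $j$. If no stage fails before $t_j$, then for large $j$,

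$$|\nabla^2u(t_j,0)|\ge\frac{h_j}{2\ell_j^2}\ge c\,h_j^{1-2\gamma}\ge h_j^{4/p-1}=R_j^\sigma .\qquad∎$$

For $G=0$ the Hessian is bounded independently of the control. With an arbitrarily small nonlinear noise, a polynomial bound valid for all $G$ must have degree at least $2n-2$.

**Remark 13.** Under (H2) and $v\in L^4$, Lemma 8 gives $\nabla u\in C^\beta$ for each $\beta<1/(2n-1)$, provided $\alpha\le\alpha_0(n,\beta)$. For $n\ge3$, Theorem 7 rules out every $\beta>1/(2n-1)$, however small $\alpha$ is.

We have not decided the endpoint $p=4n$, necessity for $n=2$, or whether the example can have a deterministic $w$. Nor have we proved sufficiency for large $\alpha$, or without (H2) and (H3).
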